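# A Universal Threshold between Incremental Stability and Chaos for the SIR Model with Time-Varying Births and Vaccination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the SIR model forgets its initial state under every bounded, non-negative, time-varying newborn rate and vaccination rate. The incidence is bilinear, and the transmission rate $\beta$, the recovery rate $\gamma$ and the death rate $\mu$ are constant. The answer depends only on $\gamma/\mu$, and it changes at a universal constant $\kappa^*$ defined by an explicit integral. If $\gamma/\mu<\kappa^*$, all solutions with infection present and the same inputs converge to one another, and a global incremental estimate holds with the linear gain $\beta/\mu$. If $\gamma/\mu>\kappa^*$, some smooth periodic inputs make the model chaotic. It is proved that $2\le\kappa^*<6.67$, and numerically $\kappa^*\approx4.7$. Births alone can produce chaos if $\gamma/\mu\ge6.67$. The key is a worst-case principle: no inputs can make a small error overshoot more than it does in the worst outbreak without births and vaccination.

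## 1. Introduction

Records of births and vaccination are usually available, whereas the susceptible and the infected populations at a given date are known only roughly. A model can turn such records into a long-term forecast only if errors in its initial state fade away. This paper asks when the SIR model has this property.

For constant rates, global asymptotic stability settles the question. It is known for the SIR model [9] and for a large class of compartmental models [3]. Ito [6] allowed the newborn rate to vary, and established input-to-state stability (ISS) of the disease-free and the endemic equilibria on explicit domains by constructing strict Lyapunov functions. That approach was continued in [7] for models with vaccination and quarantine. An ISS estimate confines solutions to a neighborhood of an equilibrium. It does not say whether two solutions in that neighborhood approach each other. The latter property is incremental stability [1, 10].

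Much less is known about it. With periodic transmission, a periodic endemic solution exists whenever the basic reproduction number exceeds one, and perturbation theory gives its stability for small forcing [8]. Subharmonic solutions [12] and chaos [2] have been proved in some parameter ranges. Seasonal births and pulse vaccination were studied in [5] and [13]. The equations also describe a chemostat with linear uptake, for which a globally attracting periodic solution is known when the organism and the nutrient are removed at the same rate [15]. In the SIR model, this is the case of no recovery. None of these studies locates the boundary between predictable and unpredictable responses.

The first objective of this paper is to find that boundary when the newborn rate and the vaccination rate are arbitrary bounded non-negative signals. It is a single value $\kappa^*$ of the ratio $\gamma/\mu$. Below it, the initial state is forgotten, however large the inputs are and however often they move the reproduction number across one. Above it, suitable periodic inputs produce chaos.

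The second objective is to quantify robustness around a time-varying solution. For $\gamma/\mu\le\kappa^*$, the error in the logarithm of the infected population is bounded linearly by the initial error and the integral of the input error.

The exact threshold is for the two inputs together. For the model of [6], which has no vaccination, this paper proves convergence for $\gamma/\mu<\kappa^*$, and the existence of chaotic inputs for $\gamma/\mu>\kappa_b$, where $\kappa_b\approx5.8$ is a second explicit constant. The interval between them is left open. The inputs that produce chaos may have large amplitudes and long periods.

## 2. Preliminaries

Let $\mathbb R_+=[0,\infty)$. An *input* is a bounded measurable function from $\mathbb R_+$ to $\mathbb R_+$.

An epidemic model with $T$-periodic inputs is called *chaotic* if there are disjoint compact intervals $U_0,U_1\subset(0,\infty)$ and a compact set of initial states with the following property. For every sequence $(a_n)_{n\ge0}$ in $\{0,1\}$, some solution starting in that set has an infected population $I$ satisfying
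$$
I(nT)\in U_{a_n}\qquad\text{for all }n\ge0,
$$
and this solution can be chosen $mT$-periodic if the sequence is $m$-periodic. A chaotic model has subharmonic solutions of all orders. By compactness, it also has solutions that start arbitrarily close to each other and later separate by a fixed amount.

The Poincaré–Miranda theorem [17] will be used. It states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$-th component is non-positive on one of the two faces normal to the $i$-th axis and non-negative on the other.

For $x>0$, let $s_-(x)<1<s_+(x)$ be the solutions of $s-1-\ln s=x$. Define
$$
\tau_-=\frac{s_-}{1-s_-},\qquad \tau_+=\frac1{s_+-1},\qquad \tau=1+\tau_-+\tau_+ .
$$

**Lemma 2.1.** *The functions $\sqrt x\,\tau_\pm(x)$ are non-increasing, and $\tau(x)\ge\sqrt{2/x}$.*

*Proof.* From $x=\int_1^s(r-1)\,dr/r$ we have
$$
(1-s_-)^2\le2x,\qquad (s_+-1)^2/s_+\le2x\le(s_+-1)^2. \tag{1}
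$$
Since $ds/dx=s/(s-1)$, the logarithmic derivatives of $\tau_-$ and $\tau_+$ are $-1/(1-s_-)^2$ and $-s_+/(s_+-1)^2$. Both are at most $-1/(2x)$, which proves the first claim.

Let $\Delta=1+\tau_--\tau_+$. Then $\Delta\ge0$ by (1). The inequality $s-1/s\ge2\ln s$ for $s\geq 1$ gives $s_-s_+\le1$, which is equivalent to $\Delta\le1$. Hence
$$
-\tau'=(1+\tau_-)^2\tau_-+\tau_+^2(1+\tau_+)=\tau\Bigl(\frac{\tau^2}4+\frac{3\Delta^2}4-\Delta\Bigr)\le\frac{\tau^3}4 .
$$
Thus $(\tau^{-2})'\le1/2$. Since $\tau^{-2}\to0$ as $x\to0$, the second claim follows. ∎

## 3. SIR Model

Consider $X=(S,I,R)\in\mathbb R_+^3$ governed by
$$
\begin{aligned}
\dot S&=B(t)-\mu S-v(t)S-\beta IS,\\
\dot I&=\beta IS-(\gamma+\mu)I,\\
\dot R&=\gamma I+v(t)S-\mu R,
\end{aligned}\tag{2}
$$
with constants $\beta,\gamma,\mu>0$. The inputs are the newborn/immigration rate $B$ and the vaccination rate $v$. The model of [6] is the case $v=0$. The total population $N=S+I+R$ satisfies $\dot N=B-\mu N$, so solutions are bounded.

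Use $\mu t$ as time, multiply $S$ and $I$ by $\beta/\mu$, divide $v$ by $\mu$, and keep the same letters. With
$$
b=\beta B/\mu^2,\qquad \kappa=\gamma/\mu,\qquad \sigma=1+\kappa,\qquad y=\ln I,
$$
the first two equations become
$$
\dot S=b-(1+v+I)S,\qquad \dot y=S-\sigma . \tag{3}
$$
All proofs use these units. The variations $\eta=\delta y$ and $p=\delta S$ satisfy
$$
\dot\eta=p,\qquad \dot p=-(1+v+I)p-SI\eta . \tag{4}
$$

A solution with $b=v=0$ and $S>0$ is called *free*. It conserves
$$
C=I+\ln I+S-\sigma\ln S .
$$
It exists for all $t\in\mathbb R$. Along it $S$ decreases from $\infty$ to $0$, and $I$ attains its peak $I_m$ at $S=\sigma$. Let $J(r)$ be the value of $I$ at the moment when $S=r$, that is,
$$
J+\ln J=C-r+\sigma\ln r. \tag{5}
$$
For the free solution starting at $(S,y)$, define
$$
Y(S,y)=y+\int_0^\infty S(t)\,dt=y+\int_0^S\frac{dr}{1+J(r)} .
$$
Since $S(t)\le Se^{-t}$, we have
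$$
|y(t)+\sigma t-Y|\le Se^{-t}. \tag{6}
$$
Differentiation gives $\partial Y/\partial y=1-Z$, where
$$
Z(S,I)=(1+I)\int_0^S\frac{J(r)}{(1+J(r))^3}\,dr. \tag{7}
$$
The total number of future infections is $\int_0^\infty SI\,dt=S+y-Y$. Thus $Z$ is the sensitivity of the outbreak size to the logarithm of the initial infected population.

Take $J$ as the variable of integration. Write $d\theta=dJ/(1+J)^2$ and $E=I_m-J+\ln(I_m/J)$, and evaluate $\tau_\pm$ and $\tau$ at $E/\sigma$. Then
$$
Z-1=\begin{cases}
(1+I)\displaystyle\int_0^I\tau_-\,d\theta-1,& S\le\sigma,\\[2ex]
(1+I)\Bigl(\displaystyle\int_0^{I_m}\tau_-\,d\theta+\int_I^{I_m}\tau_+\,d\theta-\frac1{1+I_m}\Bigr),& S\ge\sigma .
\end{cases}\tag{8}
$$
As $S\to\infty$ along a free orbit, $Z$ tends to
$$
Q=\int_0^{I_m}\tau\,d\theta=\sigma\int_0^\infty\frac{J(r)}{(1+J(r))^3}\,\frac{dr}r . \tag{9}
$$
Define
$$
K(\sigma)=\sup_{S,I>0}Z(S,I)-1,\qquad
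\sigma^*=\sup\{\sigma:K(\sigma)\le1\},\qquad
\sigma_b=\inf\Bigl\{\sigma:\sup_{I_m>0}Q>2\Bigr\}.
$$
The two constants of this paper are $\kappa^*=\sigma^*-1$ and $\kappa_b=\sigma_b-1$.

**Lemma 3.1.** *The following hold.*

**(i)** *$K(\sigma)\le1$ if and only if $Z(2\sigma,I)\le2$ for all $I>0$.*

**(ii)** *$3\le\sigma^*\le\sigma_b\le2\pi+2\ln2<7.67$.*

**(iii)** *$K(\sigma)\le\sqrt{\sigma/\sigma^*}$ for $\sigma\le\sigma^*$, and $K(\sigma)>1$ for $\sigma>\sigma^*$. Moreover, $\sup Q>2$ for $\sigma>\sigma_b$.*

*Proof.* Along a free orbit, regard $Z$ as a function of $s=S/\sigma$. From (5) and (7),
$$
s\frac{dZ}{ds}=\alpha\,\bigl[s+(1-s)Z\bigr]=\alpha\,\bigl[(1-s)(Z-2)+2-s\bigr],\qquad \alpha=\frac{\sigma I}{(1+I)^2}. \tag{10}
$$
Hence $Z-2$, multiplied by a positive integrating factor, attains its maximum at $s=2$. This proves (i).

Let $\sigma=3$, so that $\alpha\le3/4$. The function
$$
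\bar Z(s)=\frac34\int_0^s(s/r)^{3/4}e^{-3(s-r)/4}\,dr
$$
solves (10) with $\alpha\equiv3/4$, and
$$
\bar Z(2)=\frac32e^{-3/2}\sum_{n\ge0}\frac{(3/2)^n}{n!\,(n+1/4)}=1.987\ldots<2 .
$$
By the argument for (i), $\bar Z<2$ everywhere. The bracket in (10) is non-negative when $s\le2$ and $0\le Z\le2$, and $Z=O(s)$ as $s\to0$. Comparison therefore gives $Z\le\bar Z<2$ on $(0,2]$. Thus $\sigma^*\ge3$.

For fixed $I_m$, the integral (9) increases with $\sigma$. Hence $\sup Q>2$ for all $\sigma>\sigma_b$. Since $K\ge\sup Q-1$, we get $\sigma^*\le\sigma_b$.

Now take $I_m=1$ and substitute $J=(1-\rho)/(1+\rho)$. Lemma 2.1 gives
$$
Q\ge\sqrt{\frac\sigma2}\int_0^1E^{-1/2}d\rho,\qquad E=\frac{2\rho}{1+\rho}+\ln(1+\rho)-\ln(1-\rho).
$$
The three terms of $E$ contribute $\pi$, $\pi-2\ln2$ and $4\ln2$ to $\int_0^1E\rho^{-3/2}d\rho$. By Hölder's inequality,
$$
8=\Bigl(\int_0^1\rho^{-1/2}d\rho\Bigr)^3\le\Bigl(\int_0^1E^{-1/2}d\rho\Bigr)^2(2\pi+2\ln2).
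$$
Thus $Q^2\ge4\sigma/(2\pi+2\ln2)$, which completes (ii).

Fix $0<I\le I_m$ and one of the two cases of (8). By Lemma 2.1, $(Z-1)/\sqrt\sigma$ is non-decreasing in $\sigma$. Hence so is $K(\sigma)/\sqrt\sigma$. Since $K$ is a supremum of continuous functions of $\sigma$, we have $K(\sigma^*)\le1$. Claim (iii) follows. ∎

**Remark 1.** By (i), computing $\kappa^*$ requires only the maximization of one integral over one parameter. A rough quadrature gives $\kappa^*\approx4.7$, with the maximum near $I=1.4$, and $\kappa_b\approx5.8$. These two decimal values are not certified, and no proof uses them.

## 4. Chaos above the Threshold

The first result shows that chaos is possible as soon as the threshold is exceeded.

**Theorem 4.1.** *Let $\beta,\gamma,\mu>0$.*

**(i)** *If $\gamma/\mu>\kappa^*$, there are smooth inputs $B>0$ and $v\ge0$ with a common period for which the SIR model (2) is chaotic.*

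**(ii)** *If $\gamma/\mu>\kappa_b$, and in particular if $\gamma/\mu\ge6.67$, the same is true with $v=0$.*

*Proof.* A large input acting for a short time approximates an instantaneous change of $S$ at fixed $y$, uniformly on compact sets of states. Births add any prescribed amount to $S$, and vaccination resets $S$ to zero. We first work with these instantaneous operations.

*Reduction to maps of the line.* In case (i), Lemma 3.1 provides $S_0>0$ such that $f(w)=Y(S_0,w)$ has slope less than $-1$ somewhere. Given $d\in\mathbb R$, perform the following operations in order.

1. Reset $S$, add $S_0$, and flow freely for time $M$.
2. Reset $S$, add $M'$, and flow freely for time $(\sigma M+d)/M'$.
3. Reset $S$.

As $M'\to\infty$, the second operation adds $\sigma M+d$ to $y$. Next let $M\to\infty$ and use (6). With $w=y$ and $\iota=0$, the resulting map converges uniformly on compact sets to
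$$
(S,w)\mapsto\bigl(0,\ f(w+\iota S)+d\bigr). \tag{11}
$$

In case (ii), let
$$
f(C)=C-\sigma\int_0^\infty\frac{J(r)}{1+J(r)}\,\frac{dr}r ,
$$
with $J$ given by (5). Then $f'=1-Q$ is less than $-1$ somewhere. Use the coordinate $w=y+M-\sigma\ln M$. Add $M$ to $S$, and flow freely for time $(M-d)/\sigma$. As $M\to\infty$, the free orbit has $C=w+S+o(1)$. Evaluating $C$ at $t=\infty$ gives
$$
Y=C+\sigma\ln(M+S)-\sigma\int_0^\infty I\,dt=f(C)+\sigma\ln M+o(1).
$$
By (6), the map converges uniformly on compact sets to (11) with $\iota=1$. No vaccination has been used.

In both cases $f'\to1$ at $-\infty$. Moreover, $f$ is real analytic, because $J$ is the Lambert function of $e^{C-r}r^\sigma$, and that function is analytic near $[0,\infty)$ and vanishes at $0$. Hence $f$ has a strict local maximum at some $w_1$, as well as a point $w_0$ with $f'(w_0)<-1$.

*Folding and stretching.* Let $g_0(w)=f(w_0+w)-f(w_0)$. For small $\delta>0$, the map $g_0\circ g_0$ fixes $0$ and has slope greater than one on $[-\delta,\delta]$. Thus there are points $w_n^\pm\to0$ with $g_0^{2n}(w_n^\pm)=\pm\delta$.

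Taking $\delta$ smaller if needed, choose a constant $d_0$ such that $g_1(w)=f(w_1+w)+d_0$ satisfies $g_1(\pm\delta/2)<0<g_1(0)$. For large $n$, the map $g_1$ takes both values $w_n^\pm$ in each of $(-\delta/2,0)$ and $(0,\delta/2)$. We obtain disjoint compact intervals $V_0,V_1$ such that $g=g_0^{2n}\circ g_1$ sends the two endpoints of each of them strictly to opposite sides of $V_0\cup V_1$. After conjugation by a translation, $g$ has the form $(f+d_k)\circ\dots\circ(f+d_1)$.

*Return to the SIR model.* Concatenate the operations for $d_1,\dots,d_k$. The resulting map approximates $(S,w)\mapsto(0,g(w+\iota S))$ as closely as desired. This remains true when the operations are replaced by bounded inputs, and then by smooth periodic inputs close to them in $L^1$, with $b>0$. In case (ii) we keep $v=0$.

Consequently, for a small $\varepsilon>0$, the period map $(P_1,P_2)$ can be given the following properties on each rectangle $[0,\varepsilon]\times V_i$. It satisfies $0\le P_1\le\varepsilon$, and $P_2$ sends the two edges on which $w$ is an endpoint of $V_i$ to opposite sides of $V_0\cup V_1$.

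Given an $m$-periodic sequence $(a_j)$, apply the Poincaré–Miranda theorem on $\prod_j[0,\varepsilon]\times V_{a_j}$ to the functions
$$
S_j-P_1(S_{j-1},w_{j-1}),\qquad P_2(S_j,w_j)-w_{j+1},\qquad j\in\mathbb Z/m\mathbb Z .
$$
A zero is a periodic orbit with the prescribed itinerary. The linear equation for $R$ then has a non-negative solution with the same period. These periodic solutions satisfy $N\le\sup B/\mu$ in the original units. Arbitrary sequences follow by compactness. ∎

**Remark 2.** Reducing a kicked system to a one-dimensional map through long relaxation is an idea of Wang and Young [14]. Transferring coverings of intervals to nearby maps in higher dimensions is as in [16].

## 5. Incremental Stability below the Threshold

The next theorem is the main result of this paper. It is stated in the original units.

**Theorem 5.1.** *Suppose that $\gamma/\mu\le\kappa^*$. For $i=1,2$, let $X_i$ be a solution of (2) with inputs $B_i,v_i$ and with $I_i(0)>0$. Let $\bar S=\max_i\max\{S_i(0),\ \sup B_i/\mu\}$.*

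**(i)** *For all $t\ge0$,*
$$
\Bigl|\ln\frac{I_1(t)}{I_2(t)}\Bigr|\le\Bigl|\ln\frac{I_1(0)}{I_2(0)}\Bigr|
+\frac\beta\mu\Bigl(|S_1(0)-S_2(0)|+\int_0^t\bigl(|B_1-B_2|+\bar S\,|v_1-v_2|\bigr)\,dt'\Bigr). \tag{12}
$$

**(ii)** *If $\gamma/\mu<\kappa^*$, and $B_1-B_2$ and $v_1-v_2$ are integrable on $\mathbb R_+$, then $X_1(t)-X_2(t)\to0$ as $t\to\infty$.*

**(iii)** *If $\gamma/\mu<\kappa^*$ and the inputs $B,v$ are $T$-periodic, one $T$-periodic solution attracts all solutions with $I(0)>0$. It is endemic if and only if the mean of $\beta S^0$ exceeds $\gamma+\mu$, where $S^0$ is the periodic solution of $\dot S=B-(\mu+v)S$.*

By Theorem 4.1, all three conclusions fail for some inputs when $\gamma/\mu>\kappa^*$. Theorem 5.1 rests on the following worst-case principle, which holds for every $\sigma>1$.

**Theorem 5.2.** *Consider (3) and (4) with arbitrary inputs. Suppose that $(\eta,p)(t_0)=(1,0)$, that $\eta$ has exactly one zero in $[t_0,T]$, and that $\eta(T)<0$. Then $-\eta(T)\le K(\sigma)$.*

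The proof replaces inputs by pulses. A *pulse* changes $S$ from $S^->0$ to $S^+>0$, keeps $y$ and $\eta$, and acts on $p$ by
$$
p^+=\min\{1,S^+/S^-\}\,p^- . \tag{13}
$$
It is a birth pulse if $S^+>S^-$, a vaccination pulse if $S^+<S^-$, and trivial otherwise. A *path* consists of finitely many free arcs, each carrying a solution of (4), joined by pulses. A *swing* is a path on an interval $[t_0,T]$ such that $(\eta,p)(t_0)=(1,0)$, $\eta$ has exactly one zero $t_*$, and $\eta(T)<0$. Its *depth* is $-\eta(T)$.

The following lemma is the central step. It shows that an outermost pulse can be adjusted to deepen a swing.

**Lemma 5.3.** *Let a swing have a non-trivial pulse at $t_1\in(t_0,T)$.*

**(i)** *Suppose that it is the first pulse and $\eta(t_1)>0$. Then a deeper swing is obtained by an arbitrarily small increase of $t_0$ or change of $(t_1,S^-)$, with the trajectory $(S,y)$ after the pulse kept.*

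**(ii)** *Suppose that it is the last pulse and $\eta(t_1)\le0$. Then a deeper swing is obtained by an arbitrarily small decrease of $T$ or change of $(t_1,S^+)$, with the path before the pulse kept.*

When $t_1$ moves, the adjacent arc that is kept is extended or shortened along its own free orbit.

**Remark 3.** The gain $\beta/\mu$ in (12) cannot be reduced. For $B=v=0$ and $I_1(0)=I_2(0)\to0$, the left side tends to $(\beta/\mu)(1-e^{-\mu t})|S_1(0)-S_2(0)|$.

**Remark 4.** Suppose that immunity wanes at a constant rate $\omega$, so that a flow $\omega R$ returns from $R$ to $S$. Following [9], replace $S$ by $S+\omega/\beta$. This gives the first two equations of (2) with the death rate $\mu+\omega$ and the newborn rate $B+\omega N+(\mu+\omega+v)\omega/\beta$. For two solutions with the same inputs, $N_1-N_2$ decays exponentially. By Theorem 5.1 (ii), such solutions of the SIRS model converge to each other if $I_i(0)>0$ and $\gamma/(\mu+\omega)<\kappa^*$.

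## 6. Proofs for Incremental Stability

On a free arc, the variable $q=p/S$ satisfies
$$
\dot\eta=Sq,\qquad \dot q=-I\eta . \tag{14}
$$
Pulses preserve the sign of $p$. Hence every swing has $p\le0$ and $0\le\eta\le1$ on $[t_0,t_*]$.

The vector $(\eta,p)$ never vanishes, so $\eta$ crosses zero transversally. Thus the number of zeros is unchanged by small perturbations as long as $\eta$ is non-zero at both ends. In particular, a path that starts at $(1,0)$ and is close to a swing is a swing. So is a path that is a limit of swings whose depths stay away from zero.

### 6.1. Proof of Lemma 5.3

The *outer arc* is $(t_0,t_1)$ in case (i) and $(t_1,T)$ in case (ii). Its *outer end* $t_e$ is $t_0$ and $T$, respectively. The function $\eta$ has no zero on the outer arc or at $t_e$. Suppose that none of the stated changes deepens the swing.

*The adjoint.* Let $\ell(t)$ and $\lambda(t)$ be the derivatives of $\eta(T)$ with respect to $\eta(t)$ and $p(t)$ along the fixed trajectory $(S,y)$. Then $\ell\eta+\lambda p=\eta(T)$, and on free arcs
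$$
\dot\ell=SI\lambda,\qquad \dot\lambda=(1+I)\lambda-\ell . \tag{15}
$$
On the outer arc, it follows that
$$
\frac d{dt}\frac{S\lambda}\eta=-\frac{S\,\eta(T)}{\eta^2}>0 . \tag{16}
$$

In case (i), starting from $(1,0)$ at time $t$ gives the final value $\ell(t)$. Since increasing $t_0$ does not help, (15) gives $\lambda(t_0)\ge0$. In case (ii), $\lambda(T)=0$, and $p(T)\le0$ since decreasing $T$ does not help. In both cases (16) yields
$$
\lambda>0\quad\text{on the outer arc}. \tag{17}
$$

*The available variations.* Changing the time and the size of the pulse changes $y$ on the outer arc. The first variation $\xi$ of $y$ is the first component of a solution of (14). In case (ii),
$$
\xi(t_1)=(S^--S^+)\,\delta t_1,\qquad \dot\xi(t_1)=\delta S^++(1+I)S^+\delta t_1 ,
$$
and case (i) is the same with $S^-$ and $S^+$ exchanged. Since $S^-\neq S^+$, every solution of (14) occurs. The difference quotients of $y$ converge boundedly, to $\xi$ on the outer arc and to zero on the other side of the pulse.

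We show that
$$
\delta\eta(T)=\int_{\text{outer arc}}\phi\,\eta\,\xi\,dt+a\,\eta(t_e)\,\xi(t_e), \tag{18}
$$
where $\phi$ has at most one zero and changes sign there. We also show that, if this zero exists, $a$ is zero or has the sign of $\phi$ near $t_e$. For each type of pulse, we use variables that are continuous across the pulse and obey a linear system whose coefficients depend only on $y$. Formula (18) is then the variation of constants formula.

*Birth pulse.* The variables $\eta$ and $W=(1+I)\eta+p$ are continuous across the pulse, and
$$
\dot\eta=W-(1+e^y)\eta,\qquad \dot W=-\sigma e^y\eta .
$$
Their adjoint variables are $\ell-(1+I)\lambda$ and $\lambda$. Differentiating the right sides with respect to $y$ gives (18) with
$$
\phi=IG,\qquad G=(I-\kappa)\lambda-\ell .
$$
In case (ii), $a=0$. In case (i), the initial condition $W(t_0)=1+I(t_0)$ gives $a=I(t_0)\lambda(t_0)\ge0$. By (15),
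$$
\dot G=(I-\kappa)G-\sigma\kappa\lambda .
$$
In view of (17), $\dot G<0$ at every zero of $G$. Thus $\phi$ has at most one zero, where it passes from positive to negative. This agrees with the sign of $a$ at the left end.

*Vaccination pulse.* The variables $q$ and $\psi=\eta-yq$ are continuous across the pulse, and
$$
\dot q=-e^y(\psi+yq),\qquad \dot\psi=\sigma q+ye^y(\psi+yq).
$$
Their adjoint variables are $S\lambda+y\ell$ and $\ell$. We obtain (18) with
$$
\phi=-IS\lambda\Bigl(1+\frac q\eta-\frac\ell{S\lambda}\Bigr).
$$
In case (i), $a=0$ because $q(t_0)=0$. In case (ii), the relation $\eta=\psi+yq$ gives $a=q(T)/\eta(T)\ge0$. By (14) and (15), both $q/\eta$ and $-\ell/(S\lambda)$ solve
$$
\dot r=-I-Sr^2 ,
$$
so both strictly decrease. Thus $\phi$ has at most one zero, where it passes from negative to positive. This agrees with the sign of $a$ at the right end.

*Conclusion.* Let $t_c$ be the zero of $\phi$ if there is one, and let $t_c=t_e$ otherwise. Choose a non-zero solution with $\xi(t_c)=0$. Since the Wronskian of (14) is constant, $\xi/\eta$ is strictly monotone on the outer arc. Hence $\phi\eta\xi$ has one strict sign except at $t_c$, and the last term of (18) is zero or has that sign. Therefore $\delta\eta(T)\ne0$, and one of the variations $\pm\xi$ deepens the swing. This is a contradiction. ∎

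### 6.2. Proof of Theorem 5.2

Partition $[t_0,T]$ into short intervals. On each of them, replace $v$ by a pulse multiplying $S$ by $\exp(-\int v)$, and $b$ by a pulse adding $\int b$. If $S(t_0)=0$, increase it slightly. By Gronwall's inequality, the resulting paths converge uniformly to the solution of (3) and (4), so they are eventually swings. It therefore suffices to fix $L>0$ and to bound the depth of all swings whose time interval lies in $[0,L]$.

*Two estimates.* Suppose that the first pulse occurs at $t_1\le t_*$. By (13) and (14),
$$
|p^+|\le\min\{S^-,S^+\}\int_{t_0}^{t_1}I\,dt . \tag{19}
$$
Since $\dot y\ge-\sigma$, the integral is at most $Le^{\sigma L}I(t_1)$. Since $S\ge S^-$ on the first arc, it is also at most $I(t_1)/(S^--\sigma)$ when $S^->\sigma$.

Suppose that the last pulse occurs at $t_1\ge t_*$. Then $q$ is non-decreasing on the last arc, so
$$
\eta(t_1)-\eta(T)\le|p^+|\,\Theta,\qquad \Theta=\frac1{S^+}\int_{t_1}^TS\,dt\le\min\Bigl\{1,\frac{e^{\sigma L}}{I(t_1)}\Bigr\}. \tag{20}
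$$
We also have $\Theta\le\int_0^1(1+J(\rho S^+))^{-1}d\rho$. By (5), this tends to zero if $S^+\to\infty$ while $I(t_1)$ stays away from zero.

*Merging pulses.* Two simultaneous pulses multiply $p$ by a factor $m\in(0,\bar m]$, where $\bar m$ is the factor (13) of the single pulse with the same effect on $S$. The value $\eta(T)$ is affine in $m$. Hence $m$ can be moved to $\bar m$ or to $0$ without reducing the depth, and the number of zeros does not change on the way.

At $m=\bar m$, the two pulses become one. At $m=0$, we have $p^+=0$, and $\eta\ne0$ at that time because the depth is positive. If $\eta>0$ there, discard the past and divide $(\eta,p)$ by this value, which is at most one. If $\eta<0$ there, discard the future, on which $p\ge0$. In every case we get a swing with fewer pulses and no smaller depth.

*Step 1: removing the pulses before $t_*$.* Suppose that the first pulse occurs while $\eta>0$. Let $\Gamma$ be the free arc after it, ending at time $t_2$, and extend $\Gamma$ backward to time $0$. Consider all swings of the following form. They start at some $t_0\ge0$ and follow a free arc. At some $t_1\in[t_0,t_2]$ with $\eta(t_1)\ge0$, they jump from some $S^-$ onto $\Gamma$. From then on they follow the given trajectory $(S,y)$.

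This family has a deepest member. Indeed, $I(t_1)$ and $S^+$ range over compact subsets of $(0,\infty)$, so a maximizing sequence can escape only through $S^-\to0$ or $S^-\to\infty$. In both cases $p^+\to0$ by (19). Along a subsequence, the vector after the pulse tends to $(\eta_1,0)$, and $0<\eta_1\le1$ because the limiting depth is positive. The swing that starts from $(1,0)$ on $\Gamma$ at the limiting time is then at least as deep as the supremum.

Take a deepest member. If $t_1=t_0$, $S^-=S^+$ or $t_1=t_2$, a pulse can be deleted or merged. Otherwise $\eta(t_1)=0$ by Lemma 5.3 (i). After finitely many repetitions, no pulse precedes $t_*$.

*Step 2: removing the pulses after $t_*$.* Suppose that the last pulse occurs after $t_*$. Let $t_2$ be the later of $t_*$ and the time of the preceding pulse, if there is one. Let $\Gamma$ be the free arc starting at $t_2$, extended to time $L$. Consider all swings that agree with the given one up to $t_2$, follow $\Gamma$ until some $t_1\ge t_2$, jump to some $S^+$, and flow freely until some $T\in[t_1,L]$.

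If $S^+\to0$ or $S^+\to\infty$ along a maximizing sequence, then $|p^+|\Theta\to0$. By (20), the supremum is then attained by a swing that ends on $\Gamma$. Hence this family also has a deepest member.

By Lemma 5.3 (ii), that member has $t_1=T$, $S^+=S^-$ or $t_1=t_2$. After deleting or merging a pulse if necessary, the number of pulses after $t_*$ has decreased. The part before $t_*$ is unchanged. Repeating this, we reach a swing whose only pulse, possibly trivial, is at $t_*$.

*Step 3: removing the pulse at $t_*$.* Consider all swings in $[0,L]$ whose only pulse, possibly trivial, is at $t_*$ and whose depth is at least a given $D>0$. On the first arc, the variation of the first integral,
$$
c=(1+I)\eta+(1-\sigma/S)p ,
$$
is constant and equals $1+I(t_0)>0$. Evaluating it at $t_*$ gives $S^-<\sigma$.

Next, $z=-p-I\eta$ satisfies
$$
\dot\eta=-I\eta-z,\qquad \dot z=\kappa I\eta-z . \tag{21}
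$$
Thus $\frac d{dt}(z+\kappa\eta)=-\sigma z$. We have $z(t_0)<0$, and $z=|p^-|$ just before the pulse. Integrating from the last zero of $z$ gives $|p^-|\le\kappa$.

Now (19) and (20) yield
$$
D\le\kappa\Theta\le\kappa e^{\sigma L}/I(t_*),\qquad D\le\min\{S^-,S^+\}\,Le^{\sigma L}I(t_*).
$$
Together with $S^-<\sigma$ and the decay of $\Theta$ as $S^+\to\infty$, these inequalities confine $I(t_*)$, $S^-$ and $S^+$ to compact subsets of $(0,\infty)$. Hence the class, if non-empty, has a deepest member.

By Steps 1 and 2, that member is deepest among all swings in $[0,L]$. By Lemma 5.3 (ii), its pulse is trivial. It is therefore a single free arc, and maximality gives $p(T)\le0$. On a free arc,
$$
\frac d{dt}\Bigl(\eta+\frac p{1+I}\Bigr)=-\frac{c\,SI}{(1+I)^2}.
$$
Using $S\,dt=-dS/(1+I)$, we arrive at
$$
\eta(T)\ge1-(1+I(t_0))\int_{S(T)}^{S(t_0)}\frac{J(r)}{(1+J(r))^3}\,dr\ge1-Z(S(t_0),I(t_0))\ge-K(\sigma).
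$$
∎

### 6.3. Proof of Theorem 5.1

Let $k=\sqrt{\sigma/\sigma^*}\le1$. Along any solution of (3), consider the solution of (4) that starts from $(1,0)$ or $(0,1)$ at a time $t_0$. Call a maximal interval on which $\eta\ne0$ a *lobe*.

On a lobe, $p\exp\int(1+v+I)$ is non-increasing if $\eta>0$ and non-decreasing if $\eta<0$. Thus, on the first lobe, $p\le0$ for the first initial vector and $p\le e^{-(t-t_0)}$ for the second. In both cases $0\le\eta\le1$ there.

On a bounded lobe, $|\eta|$ attains its maximum at a point where $p=0$. By Theorem 5.2 and Lemma 3.1, the supremum of $|\eta|$ on the next lobe is at most $k$ times that maximum. Therefore
$$
|\eta(t)|\le1\qquad\text{for all }t\ge t_0. \tag{22}
$$

Interpolate linearly between the two initial values of $(S,y)$ and between the two pairs of inputs. The interpolated inputs are non-negative, and the corresponding solutions satisfy $S\le\bar S$, with $\bar S$ scaled like $S$. Their derivative with respect to the interpolation parameter solves (4) with the term
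$$
(b_2-b_1)-S\,(v_2-v_1) \tag{23}
$$
added to $\dot p$. Variation of constants, (22), and integration over the parameter give (12). This proves (i).

Now let $k<1$, and return to the two solutions of (4) above. If there are infinitely many lobes, then $\eta\to0$. Otherwise $\eta$ is eventually monotone. In either case $\eta$ converges. Since $S$, $I$ and $v$ are bounded, (4) and (22) show that $p$ and $\dot p$ are bounded, uniformly in $t_0$ and in the interpolation parameter. Hence $p=\dot\eta\to0$. The identity
$$
\frac d{dt}(I\eta+p)=-\sigma(I\eta+p)+(\kappa-v)p
$$
then gives $I\eta\to0$. Thus the variations of both $S$ and $I$ tend to zero.

Since (23) is integrable, dominated convergence applies to the variation of constants formula and to the integral over the parameter. It gives $S_1-S_2\to0$ and $I_1-I_2\to0$. The linear equation for $N$ gives $N_1-N_2\to0$. This proves (ii).

For $T$-periodic inputs, (ii) gives $X(t+T)-X(t)\to0$. Hence every limit point of the bounded sequence $X(nT)$ is a fixed point of the period map. If some fixed point has $I>0$, its periodic solution attracts all solutions with $I(0)>0$ by (ii). Otherwise the only fixed point is the disease-free one, and all solutions converge to its periodic solution.

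An endemic periodic solution has $S<S^0$, and the mean of its $S$ equals $\sigma$. Thus it exists only if the mean of $S^0$ exceeds $\sigma$. Conversely, if that mean exceeds $\sigma$, convergence to the disease-free solution would imply $y\to+\infty$ by (3), which is impossible. This proves (iii). ∎

## 7. Difficulties and Keys for the Exact Threshold

For $v=0$, the variational equation is (21), whatever the newborn rate is. A natural first approach is to treat $I(t)$ as an arbitrary non-negative gain. The norm $|\eta|+|z|$ is then non-increasing if $\kappa\le1$. This approach cannot go further. A short, very large gain takes $(\eta,z)$ from $(1,0)$ nearly to $(0,\kappa)$, and a long interval of zero gain takes it from there nearly to $(-\kappa,0)$.

The SIR model cannot generate such a gain. The infected population decays at a rate of at most $\sigma$, and it rises quickly only if there are many susceptibles, who must later be removed. The threshold depends on these constraints. Looking for the most destabilizing signal is a classical method for switched linear systems; see [11]. As noted in [4] for the Duffing equation, however, a criterion that is sharp for an associated linear problem need not be sharp for the nonlinear one. For this reason, Theorem 5.2 optimizes the trajectory and its variation together.

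Two facts make that problem solvable. The first is that the kernel $\phi$ in (18) changes sign at most once for either input. A Sturm-type argument then excludes every pulse from a deepest swing.

The second is that vaccination followed by births can set $p=0$ at any value of $S$ without changing $\eta$. The worst swing can therefore be repeated with arbitrarily small loss, so the bound of Section 6 meets the construction of Section 4. Without vaccination, the construction instead lets $p$ decay while $I$ is very small. Each outbreak then starts near $I=0$, and $Z$ is replaced by its limit $Q$. This is the source of the gap between $\kappa^*$ and $\kappa_b$.

## 8. Concluding Remarks

For the SIR model with constant transmission, recovery and death rates, this paper has located the boundary between guaranteed convergence and possible chaos under arbitrary births and vaccination. Convergence is guaranteed when the mean duration of infection $1/(\gamma+\mu)$ exceeds the fraction $1/\sigma^*$, numerically about $17\%$, of the mean lifetime $1/\mu$. Acute infections with permanent immunity lie far on the other side. For them, any theorem on incremental stability must restrict the inputs, even where ISS of an equilibrium holds.

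Two questions remain. At $\gamma/\mu=\kappa^*$, estimate (12) has been proved, but convergence has not. For births alone, it is natural to conjecture that $\kappa_b$ is the exact threshold. A proof would have to exclude amplification by overlapping outbreaks.
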